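# Near-optimal regret bounds for Markov decision processes with knapsacks along a single trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning in an unknown communicating Markov decision process in which decisions consume $d$ resources. The process is never reset, and it ends when a budget runs out. Suppose there are $S$ states and $A$ actions, the budget is $B$, the diameter in units of consumption is at most $D$, and the fluid value is at most $V$. We show that the minimax regret is of order $\min\{V,\ V\sqrt{SAD/B}+\sqrt{SAV}\}$, up to $\sqrt d$ and logarithmic factors. The upper bound has no lower-order term and does not depend, even logarithmically, on the number of decisions. For a horizon $T$ and budgets proportional to $T$, it is $\tilde O(\sqrt{dDSAT})$, whereas the earlier guarantee under a diameter assumption is of order $T^{2/3}$. The proof treats priced consumption as the holding time of a semi-Markov process and needs only $O(d\log B)$ prices.

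## 1. Introduction

In many sequential decision problems the scarce quantity is inventory, energy or money, and the interaction ends when one of them is used up. Without a state, this is the problem of bandits with knapsacks. Badanidiyuru, Kleinberg and Slivkins [2] showed that its minimax regret is of order $V\sqrt{A/B}+\sqrt{AV}$ up to logarithms, where $V$ is the value of the best plan. Queues, inventories and machines do have a state, and it usually cannot be reset. Moving such a system from one operating regime to another consumes the very resources being rationed.

The theory for this Markov setting is much less complete. Knapsack constraints are treated in [4] for episodic problems, where resets are free. Average cost constraints are treated in [6, 15] for unichain or ergodic models. Without ergodicity, Chen, Jain and Luo [6] obtain regret and constraint violation $\tilde O(S\sqrt{AT})$, multiplied by bias spans of a stationary benchmark policy with constant gain. These spans are not controlled by the diameter. Moreover, the best plan in a communicating model may have to divide its time among several recurrent classes. Cheung [7] allows such plans and assumes only a finite diameter. For nonsmooth objectives, which include knapsack constraints, the resulting regret is of order $T^{2/3}$. To our knowledge, it has remained open whether the guarantee of [2] extends to communicating Markov decision processes (MDPs).

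We show that it does. We first prove a lower bound of order $\min\{V,\ V\sqrt{SAD/B}+\sqrt{SAV}\}$ by adapting the construction of [11]. Our main result is an algorithm that attains this bound up to $\sqrt d$ and logarithmic factors. As in [2], the algorithm prices the resources and seeks a large reward per unit of priced consumption. Two difficulties arise once there is a state.

The first is that changing the price is expensive, because each new policy may cost $D$ before it becomes productive. With $m$ gradient updates over $T$ steps, the usual analysis pays $T/\sqrt m$ for imbalance between resources and $mD$ for switching. This gives $T^{2/3}$. We instead use the mean of a log-concave distribution over prices, combining the center-of-gravity method (see [3]) with exponential weights on a convex body (see [5]). Every phase either removes a constant fraction of the total weight or collects a fraction of order $1/d$ of the outstanding reward. Hence $O(d\log B)$ phases suffice.

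The second difficulty is learning at a fixed price. Priced consumption is then the holding time of a semi-Markov decision process, and it can be arbitrarily small. The regret bounds of Fruit and Lazaric [9] for such processes grow with the number of decisions. Gao and Zhou [10] pass from decisions to elapsed time by comparing the decision count with a Poisson process at the largest rate. We make a comparison of this kind separately for each state–action pair, using its *return time*. The return time bounds both how often the pair can be played and how much one play can lose, and the two effects cancel.

The fixed-price learner must also avoid the usual additive term of order $S^2A$, which would dominate for moderate budgets. For this we combine the leave-one-out device of [1] and the counting of visit profiles in [17] with a decoupling inequality for randomly split samples. As in [12], the exploration bonus is inversely proportional to the sample size and uses no variance estimate.

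Two lines of work without budgets bear on this second difficulty. In average-reward MDPs, [16] obtains the optimal leading term, with a worst-case additive term of order $S^2A$ times the bias span. In episodic MDPs, regret that is entirely independent of the horizon was obtained in [18], and [19] reaches the optimal leading term with an additive $\tilde O(S^8A^3)$.

Section 2 sets up the problem, Section 3 proves the lower bound, and Section 4 presents and analyzes the algorithm. Section 5 lists the questions that remain.

## 2. Formulation of Learning in MDPs with Knapsacks

The state space $\mathcal S$ has $S$ elements, and there are $A$ actions and $d$ resources. Playing the pair $j=(s,a)$ produces a reward $r\in[0,1]$, a consumption vector $c\in[0,1]^d$ and a next state $s'$. The outcome $(r,c,s')$ is observed. It is drawn, independently of the past, from an unknown joint law that depends on $j$. We write $\mathbb E_j$ for expectation under this law.

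Each resource has budget $B$. Unequal budgets reduce to this case by scaling down the resources with larger budgets. The process ends at the first decision that takes some cumulative consumption above $B$, and the reward of that decision is not counted.

**Assumption 2.1.** Every pair consumes some resource with positive probability.

This only ensures that the process ends. No lower bound on consumption is used.

**Assumption 2.2.** A number $D\ge1$ is known such that, for all states $x,z$, some policy leads from $x$ to $z$ almost surely, with expected consumption at most $D$ of each resource.

The *fluid value* is
$$\mathrm{OPT}=\max_{x\ge0}\Big\{\sum_jx_j\mathbb E_jr\ :\ \sum_jx_j\mathbb E_jc\le B\mathbf 1,\ \ \sum_ax_{(z,a)}=\sum_jx_j\mathbb P_j(s'=z)\ \ \forall z\Big\}.$$

**Assumption 2.3.** A positive number $V\ge\mathrm{OPT}$ is known.

**Definition 2.4.** Let $R^*$ be the supremum of the expected total reward over all history-dependent policies that know the model. The regret of a learning algorithm is $R^*$ minus the algorithm's expected total reward.

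Our bounds involve
$$\eta=\frac DB+\frac1V,$$
and we suppose throughout that $\eta\le1$.

The proofs use *normalized units*, in which consumption is divided by $B$ and rewards by $V$. Budgets are then $1$ and $\mathrm{OPT}\le1$. Rewards, consumptions and the travel costs in Assumption 2.2 are all at most $\eta$.

For a price $\lambda\in\mathbb R^d_+$, put $|\lambda|=\sum_i\lambda_i$. Let $\Lambda$ be the set of prices for which some $h:\mathcal S\to\mathbb R$ satisfies
$$\mathbb E_j[r-\langle\lambda,c\rangle+h(s')-h(s)]\le0\quad\text{for all }j=(s,a).\tag{2.1}$$
Increasing coordinates preserves membership in $\Lambda$. By linear programming duality, $\mathrm{OPT}=\min_{\lambda\in\Lambda}|\lambda|$. Fix a minimizer $\lambda^*$.

Suppose $\lambda$ has positive coordinates. The holding times $\tau=\langle\lambda,c\rangle$ then have positive means and define a communicating semi-Markov decision process. Its optimality equation
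$$\max_a\mathbb E_{(s,a)}[r-\rho\tau+h(s')-h(s)]=0,\qquad s\in\mathcal S,\tag{2.2}$$
has a solution with a constant $\rho=\rho(\lambda)\ge0$; see [14, Chapter 11] or [9, Section 2]. In particular, $\rho(\lambda)\lambda\in\Lambda$.

**Lemma 2.5.** In normalized units, the following hold.

(i) If $(\lambda,h)$ satisfies (2.1), then $\max h-\min h\le|\lambda|\eta$.

(ii) $R^*\le\mathrm{OPT}+2\eta$.

(iii) If $\lambda$ has positive coordinates, there are a policy $\pi$ and a function $f:\mathcal S\to[0,|\lambda|\eta]$ such that, for all $s$,
$$\mathbb E_{(s,\pi(s))}\big[\min\{1,\rho(\lambda)\}\,\tau-r+f(s')-f(s)\big]\le0.$$

*Proof.* Sum (2.1) along the policy leading from $x$ to $z$. Since $r\ge0$, this gives $h(z)-h(x)\le|\lambda|\eta$, which proves (i).

For (ii), sum (2.1) at $\lambda^*$ until the process ends. The expected reward is at most $|\lambda^*|(1+\eta)+|\lambda^*|\eta$.

For (iii), take the maximizing actions in (2.2) and $f=(\max h-h)/\max\{1,\rho(\lambda)\}$. The range of $f$ follows from (i) applied to $\rho(\lambda)\lambda$. ∎

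## 3. Worst-Case Regret Lower Bound

### 3.1. Main result

**Theorem 3.1.** Let $S,A\ge2$ and $SA\ge72$. For every $d\ge1$ and every algorithm, some model satisfying Assumptions 2.1–2.3 has regret at least
$$c\,V\min\{1,\sqrt{SA\eta}\},$$
where $c>0$ is an absolute constant.

### 3.2. Proof of Theorem 3.1

Put $k=\lfloor S/2\rfloor(A-1)\ge SA/6\ge12$, and set
$$\gamma=\frac{\min\{\eta,1/k\}}{144},\qquad\Delta=\frac{\sqrt{\gamma k}}{12},\qquad q=\frac1{n\gamma},$$
where $n$ is a sufficiently large integer. Every action consumes $1/n$ of each resource, so exactly $n$ decisions are rewarded.

There are $\lfloor S/2\rfloor$ base states, and the process starts at one of them. At each base state, $A-1$ actions are *arms*. An arm fires with probability $q$. Otherwise it pays nothing and leaves the state unchanged. The effect of firing depends on which term of $\eta$ is larger.

- If $D/B\ge\eta/2$, firing moves the process to a twin of the base state. There every action pays $1/n$ and returns to the base state with probability $q$.
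- If $1/V>\eta/2$, there are no twins. Firing pays $\gamma/2$ and leaves the state unchanged.

All states other than twins lie on a cycle. All remaining actions advance along it and pay nothing. In the first case, travel costs are at most $2\gamma+S/n\le D/B$. In the second, they are at most $S/n$, and $\gamma/2\le1/V$.

Call this model $0$. In model $j$, arm $j$ fires with probability $(1+\Delta)q$ instead. Let $h=\gamma/2$ on twins and $h=0$ elsewhere. In model $j$,
$$\mathbb E_i\Big[r-\frac1{2n}+h(s')-h(s)\Big]=\frac{\Delta}{2n}\mathbf 1\{i=j\},\tag{3.1}$$
except for moves along the cycle, where the left side is $-1/(2n)$. In particular, $\mathrm{OPT}\le1$.

Let $N_j$ count the plays of arm $j$ among the $n$ decisions. By (3.1), any algorithm earns at most $1/2+\Delta\,\mathbb E^{(j)}N_j/(2n)$ in model $j$.

An informed policy walks to the base state of arm $j$ and plays that arm whenever possible. After the walk, it is at the base state with probability at least $1/(2+\Delta)\ge1/3$ at each step. Thus (3.1) gives
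$$R^*\ge\frac12+\frac\Delta6-\frac\gamma2-\frac Sn.$$

For $q\le1/4$, the divergence from model $0$ to model $j$ is at most $2q\Delta^2\,\mathbb E^{(0)}N_j$. Pinsker's and Jensen's inequalities yield
$$\frac1k\sum_j\mathbb E^{(j)}N_j\le\frac nk+n\Delta\sqrt{\frac{qn}k}\le\frac n6.$$
Since $\gamma\le\Delta/12$, the regret in some model $j$ is at least $\Delta/24-S/n$. Finally, $\Delta=\min\{1,\sqrt{k\eta}\}/144$, and $n$ is arbitrarily large. ∎

## 4. The Priced-Clock Algorithm and Its Regret Upper Bound

### 4.1. The algorithm

#### 4.1.1. Learning with one clock

The subroutine acts in a semi-Markov process with outcomes $(r,\tau,s')$, where $r,\tau\in[0,H]$. Its inputs are $H$, a time limit $T\ge H$, an accuracy $\varepsilon\in(0,1/16]$ and a confidence parameter $\delta\in(0,1)$. Put
$$L_0=\log\frac{SAT}{\varepsilon\delta H},\qquad\kappa=32L_0.$$
The subroutine multiplies all rewards and times by $\varepsilon/H$. We therefore describe it with $H=\varepsilon$.

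The outcomes of each pair are placed alternately in two lists. The *level* of the pair is the largest power of two not exceeding the length of either list, or $0$ if a list is empty. A *selection* $\sigma\in\{0,1\}^{SA}$ picks one list for each pair.

For an outcome of $(s,a)$, a number $\rho$ and a function $U$ on $\mathcal S$, set
$$X(\rho,U)=\rho\tau-r+U(s')-U(s).$$
We use repeatedly that, for outcomes from $s$,
$$U-U(s)\le U'-U'(s)\quad\Longrightarrow\quad X(\rho,U)\le X(\rho,U').\tag{4.1}$$

A pair at level $n$ *supports* $(\rho,U)$ if the sum of $X(\rho,U)$ over the first $n$ entries of its selected list is at most $\kappa$. A function $U\in[0,\varepsilon]^{\mathcal S}$ is *feasible* for $\rho$ if every state has a supporting action.

The feasible set is compact, and by (4.1) it is closed under pointwise minima. It therefore has a least element whenever it is nonempty. The zero function is feasible for $\rho=0$.

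**Algorithm 1 (One-Clock).** Repeat the following episode.

1. Draw a fresh uniform selection $\sigma$.
2. Find the largest $\rho$ in the grid $\varepsilon\mathbb Z\cap[0,1]$ that has a feasible function. Let $U$ be the least such function.
3. Keep $\sigma,\rho,U$ fixed. While some action at the current state supports $(\rho,U)$ at its current level, play the first such action and record the outcome.

#### 4.1.2. Choosing the prices

We return to normalized units. Let $C_1\ge1$ be the absolute constant fixed in Lemma 4.10, and put
$$L=\log(e+1/\eta),\qquad\varepsilon=L^2\sqrt{dSA\eta},\qquad K=C_1\varepsilon/d,$$
$$\mu=2000K,\qquad J=d\log(1/\mu),\qquad\beta=1-4000\mu J.$$
Here $K$ is the statistical error of one phase, $\mu$ is a temperature, and $1-\beta$ is a reserve of each resource.

Let $P=\{\lambda\ge0:|\lambda|\le2\}$. A stretch of decisions with total reward $R$ and total consumption $C$ has *surplus*
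$$\ell(\lambda)=(1-3\varepsilon)R-\langle\lambda,C\rangle.$$
The algorithm maintains a set $P_k$ of unrefuted prices and an upper estimate $u_k$ of $\mathrm{OPT}$.

**Algorithm 2 (Priced-Clock).** Set $P_1=P$ and $u_1=1$. In phase $k=1,2,\dots$, do the following.

1. Let $p_k$ be the distribution on $P_k$ with density proportional to $e^{-G_k/\mu}$, where
$$G_k(\lambda)=\beta(|\lambda|-u_k)_++\sum_{i<k}\ell_i(\lambda).$$
Let $\lambda_k$ be its mean.
2. From the current state, start a fresh copy of Algorithm 1 with $\tau=\langle\lambda_k,c\rangle$ and inputs $(H,T,\varepsilon,\delta)=(3\eta,3,\varepsilon,\eta^2)$.
3. End the phase as soon as its surplus $\ell_k$ satisfies $p_k(\ell_k>K)\ge1/4$ (a *cut*) or $\ell_k(\lambda_k)\le-4K$ (a *deficit*). Let $t_k$ be the sum of $\tau$ over the phase.
4. Set $P_{k+1}=P_k\cap\{\ell_k\le K\}$. After a deficit with $t_k\le1/d$, set
$$\hat\lambda_k=(1-2K/t_k)\lambda_k,\qquad u_{k+1}=\min\{u_k,|\hat\lambda_k|\}.$$
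Otherwise set $u_{k+1}=u_k$.

The algorithm plays arbitrarily if $P_k$ has zero volume. It also plays arbitrarily if $\varepsilon L>c_0$. The absolute constant $c_0$ is chosen so that $\varepsilon L\le c_0$ implies $\varepsilon\le1/16$, $\mu\le1/e$ and $\beta\ge1/2$; see Section 4.4.

### 4.2. Regret upper bound

**Theorem 4.1.** Under Assumptions 2.1–2.3, with $d\le SA$, the regret of Algorithm 2 from any initial state is at most
$$C\,V\sqrt{dSA\Big(\frac DB+\frac1V\Big)}\ \log^3\Big(e+\frac1\eta\Big),$$
where $C$ is an absolute constant. The same bound holds with $\mathrm{OPT}$ in place of $R^*$.

Together with Theorem 3.1 and the trivial bound $R^*\le3V$, this determines the minimax regret up to logarithms for every fixed $d$. If $d>SA$, duplicating actions gives the bound with $d$ in place of $SA$.

**Corollary 4.2.** Consider an MDP with diameter at most $D\ge1$ steps, run for at most $T$ steps, with $d-1<SA$ resources of budget $B\in[2D,T]$. Regret $\tilde O(T\sqrt{dDSA/B})$ is attainable. For $B=\Omega(T)$, this is $\tilde O(\sqrt{dDSAT})$.

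*Proof.* Add a resource of which every step consumes $B/T$, and take $V=T$. Then $\eta\le2D/B$. ∎

The theorem rests on the following guarantee for the subroutine. Write $R(n)$ and $t(n)$ for its total reward and elapsed time after $n$ decisions.

**Proposition 4.3.** Suppose $r,\tau\in[0,H]$ and $\mathbb E_j\tau>0$ for all $j$. Suppose also that $\rho^\circ\in[0,1]$, $f:\mathcal S\to[0,H]$ and a policy $\pi$ satisfy
$$\mathbb E_{(s,\pi(s))}[\rho^\circ\tau-r+f(s')-f(s)]\le0\quad\text{for all }s.$$
Then, with probability at least $1-\delta$, Algorithm 1 satisfies
$$R(n)\ge(\rho^\circ-8\varepsilon)\,t(n)-C_0SAHL_0^4/\varepsilon$$
for all $n$ with $t(n-1)\le T$. The constant $C_0$ is absolute.

**Remark 4.4.** The logarithm in Theorem 4.1 is at most $\log(e+B)$, although the number of decisions may exceed any given function of $B$. The theorem is statistical: we assume that the $d$-dimensional integrals in Algorithm 2 are evaluated exactly, and we make no claim about running time.

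### 4.3. Proof of Proposition 4.3

We use the rescaled units, in which $H=\varepsilon\le T$. We regard the two lists of each pair as independent infinite i.i.d. sequences drawn in advance. The argument uses five events, each failing with probability at most $\delta/5$.

#### 4.3.1. A drift inequality

Put $\psi(u)=(1-\varepsilon)u-u^2/2$.

**Lemma 4.5.** Let $u\in[0,\varepsilon]$ be a constant. Let $x,y,u'$ be random variables in $[0,\varepsilon]$ with $\mathbb E[x-y+u'-u]\le0$. Then
$$\Xi=(1-3\varepsilon)x-y+\psi(u')-\psi(u)$$
satisfies $\mathbb Ee^{\Xi/4}\le1$.

*Proof.* Write $\Delta=u'-u$. We have $\psi(u')-\psi(u)=w\Delta-\Delta^2/2$, where $w=1-\varepsilon-u\in[1-2\varepsilon,1-\varepsilon]$. Hence
$$\mathbb E\Xi\le-\varepsilon\mathbb E(x+y)-\tfrac12\mathbb E\Delta^2.$$
Also $\Xi^2\le2\varepsilon(x+y)+2\Delta^2$, so $\mathbb E\Xi\le-\mathbb E\Xi^2/4$. Now apply $e^z\le1+z+z^2$, valid for $z\le1$. ∎

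By Ville's inequality, the partial sums of a sequence of such variables ever exceed $v$ with probability at most $e^{-v/4}$. This remains true when the hypothesis holds conditionally on the past.

#### 4.3.2. Return times

For each state $z$, let $g_z:\mathcal S\to[0,\varepsilon]$ solve
$$g_z(z)=0,\qquad g_z(x)=\min\Big\{\varepsilon,\ \min_a\mathbb E_{(x,a)}[\tau+g_z(s')]\Big\}\quad(x\ne z).$$
Monotone iteration from zero produces a solution. Put $\hat g_z=\psi(g_z)/(1-3\varepsilon)$, so that $g_z\le\hat g_z\le2g_z$. The *return time* of $j=(s,a)$ is
$$\theta_j=\mathbb E_j[\tau+g_s(s')]\in(0,2\varepsilon].$$

Let $N=\min\{n:t(n)>T\}$. Its mean is finite because $\min_j\mathbb E_j\tau>0$. Let $N_j$ count the plays of $j$ up to decision $N$.

At any pair $(x,a')$, the mean of $\tau+g_s(s')-g_s(x)$ is nonnegative, and at $j$ it equals $\theta_j$. Summing up to $N$ gives
$$\theta_j\,\mathbb EN_j\le T+2\varepsilon\le3T.$$
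By Markov's inequality, with probability at least $1-\delta/5$,
$$N_j\le\frac{15SAT}{\delta\theta_j}\quad\text{for all }j.\tag{4.2}$$

Call a level of $j$ *low* if it is at most $1/\theta_j$. The *window* of $j$ is the set of powers of two in $(1/\theta_j,\ 15SAT/(\delta\theta_j)]$. However small $\theta_j$ is, the window has at most $W=\lceil2L_0\rceil$ elements.

A vector of levels is *reduced* by replacing its low entries by $0$. Let $\mathcal N$ be the set of vectors whose $j$-th entry is $0$ or lies in the window of $j$, for every $j$. On (4.2), all reduced vectors up to decision $N$ lie in $\mathcal N$.

**Lemma 4.6.** With probability at least $1-\delta/5$, the following hold for all level vectors and all selections.

(i) Some grid point $\rho\ge\rho^\circ-4\varepsilon$ has a feasible function.

(ii) If $U$ is the least feasible function for a grid point $\rho$, then $X(\rho,U)\le\tau+\hat g_s(s')$ at every pair $(s,a)$. Moreover, every pair supports $(\rho,U)$ at each of its low levels.

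(iii) For each grid point, reducing the level vector changes neither the existence of a feasible function nor the least one.

*Proof.* Let $\rho_0$ be the largest grid point not exceeding $(1-3\varepsilon)\rho^\circ$. We require the following sums to be at most $\kappa$ in both lists.

(a) All partial sums of $X(\rho_0,\psi\circ f)$ at each pair $(s,\pi(s))$.

(b) All partial sums of $\tau+\hat g_z(s')-\hat g_z(x)$ at a fixed minimizing action for $g_z(x)$, whenever $x\ne z$ and $g_z(x)<\varepsilon$.

(c) The sum of the first $\lfloor1/\theta_j\rfloor$ values of $\tau+\hat g_s(s')$ at each $j=(s,a)$.

By Lemma 4.5, each requirement in (a) or (b) fails with probability at most $e^{-\kappa/8}$. The summands in (c) lie in $[0,1]$ and have mean at most $2\theta_j$. Since $e^z\le1+2z$ on $[0,1]$, each requirement in (c) fails with probability at most $e^{4-\kappa}$. As $e^{-\kappa/8}\le(\delta/(16SA))^4$, the total failure probability is below $\delta/5$.

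Part (i) follows from (a).

For (ii), fix $z$ and let $U'=\min\{U,\ U(z)+\hat g_z\}$. Where $U'(x)=U(x)$, an action supporting $U$ also supports $U'$, by (4.1). At any other state, $x\ne z$ and $g_z(x)<\varepsilon$, so the action in (b) supports $U'$. Thus $U'$ is feasible, and minimality gives $U\le U(z)+\hat g_z$. Taking $z=s$ proves the first claim, and (c) gives the second.

For (iii), a pair at level $0$ supports everything, so reduction enlarges the feasible set. By (ii), applied to the reduced vector, the least element of the enlarged set is feasible for the original levels. ∎

An episode ends only when a pair that supported $(\rho,U)$ at its start has reached a higher level at which it no longer does. By (ii), that level is not low. Hence, on (4.2) and the event of Lemma 4.6,
$$\text{the first }N\text{ decisions use at most }SAW+1\text{ episodes}.\tag{4.3}$$

#### 4.3.3. Decoupling the samples from the levels

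Define
$$b_j(\rho,U)=\mathbb E_j\big[X(\rho,U)-X(\rho,U)^2/4\big].$$
Fix $\mathbf n\in\mathcal N$, and let $\xi$ consist of one list for each pair. Let $Y_j(\mathbf n;\xi)$ be the largest value of $(n\,b_j(\rho,U)-\kappa)_+$ over the triples $(\rho,U,n)$ such that

- $\rho$ is a grid point and $U$ is its least feasible function at levels $\mathbf n$;
- $n$ lies in the window of $j$, and $j$ supports $(\rho,U)$ at level $n$.

Set $Y_j=0$ if there is no such triple.

**Lemma 4.7.** Conditionally on the lists of all other pairs, $\mathbb Ee^{Y_j/8}\le1+2W/\varepsilon$.

*Proof.* Let $j=(s,a)$, and fix $\rho$, $n$ and $y>0$. For $u\in[0,\varepsilon]$, consider the functions in $[0,\varepsilon]^{\mathcal S}$ that equal $u$ at $s$ and have a supporting action at every other state. If there are any, let $U^u$ be the least. It does not depend on the list of $j$.

If $U$ is the least feasible function and $u=U(s)$, then $U^u\le U$. By (4.1), $U^u$ also has a supporting action at $s$. Hence $U=U^u$.

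If $u<u'$, then by (4.1) the function $\min\{U^{u'},\ U^u+u'-u\}$ is a candidate in the definition of $U^{u'}$. Therefore $U^{u'}-u'\le U^u-u$. So the functions $U^u-u$ are totally ordered.

Among these functions, consider those with $nb_j\ge\kappa+y$. If there are any, let $U_*$ be their pointwise infimum. By total ordering it is a limit of them, so $nb_j(\rho,U_*)\ge\kappa+y$. If $j$ supports any of them at level $n$, then it supports $U_*$, by (4.1).

Now $\mathbb E_je^{-X(\rho,U_*)/4}\le1-b_j(\rho,U_*)/4$. Markov's inequality shows that $j$ supports $U_*$ at level $n$ with probability at most $e^{-y/4}$. A union bound over $\rho$ and $n$ gives $\mathbb P(Y_j\ge y)\le(2W/\varepsilon)e^{-y/4}$. Integrating this tail proves the lemma. ∎

Lemma 4.7 concerns fixed levels, whereas the actual levels depend on the data. A separate union bound over levels for each pair would lose a factor of $SA$. The next lemma lets us pay for that union bound once for all pairs. It is the reason for keeping two lists.

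**Lemma 4.8.** Let $\xi_{j,v}$, for $1\le j\le m$ and $v\in\{0,1\}$, be independent. For $\sigma\in\{0,1\}^m$, write $\xi_\sigma=(\xi_{j,\sigma_j})_j$. Let $\Phi_j\ge0$ be functions such that, for all $j$ and $\sigma$,
$$\mathbb E\big[e^{\Phi_j(\xi_\sigma)}\,\big|\,\xi_{i,\sigma_i},\ i\ne j\big]\le Q.$$
Given $\alpha\in(0,1/2]$, let $q_j$ be the largest number such that $\Phi_j(\xi_\sigma)\ge q_j$ for at least a fraction $\alpha$ of all $\sigma$. Then, for $y>0$, with probability at least $1-e^{-y}$,
$$\sum_jq_j\le\log(2/\alpha)\,\big(m+32m\log Q+32y\big).$$

*Proof.* Put $p=1/(8\log(2/\alpha))$. Let the set $I$ contain each index independently with probability $p$, and let $\omega$ be uniform on $\{0,1\}^m$. For $j\in I$, define $\Psi_j\ge0$ as the logarithm of the average of $e^{\Phi_j(\xi_\sigma)}$ over the subcube
$$\{\sigma:\ \sigma_j=1-\omega_j,\ \ \sigma_i=\omega_i\text{ for }i\in I\setminus\{j\}\}.$$

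Fix $(I,\omega)$ and all data except $(\xi_{j,1-\omega_j})_{j\in I}$. Each $\Psi_j$ then depends only on $\xi_{j,1-\omega_j}$. The $\Psi_j$ are thus conditionally independent, and each $e^{\Psi_j}$ has conditional mean at most $Q$. Jensen's inequality gives
$$\mathbb E_\xi\exp\Big(\mathbb E_{I,\omega}\sum_{j\in I}\Psi_j\Big)\le Q^m.\tag{4.4}$$

Now fix the data and $j$. For some $v\in\{0,1\}$, the set $E$ of those $\sigma_{-j}$ for which $\Phi_j\ge q_j$ when $\sigma_j=v$ has density at least $\alpha$. Let $\nu$ be uniform on $E$, and let $\nu_I$ be its marginal on $I\setminus\{j\}$.

By the chain rule, and since conditioning reduces entropy, the expected entropy of $\nu_I$ is at least $p$ times that of $\nu$. This is Shearer's inequality. Equivalently,
$$\mathbb E_I\,\mathrm{KL}(\nu_I\,\|\,\text{uniform})\le p\,\mathrm{KL}(\nu\,\|\,\text{uniform})\le p\log(1/\alpha)\le1/8.$$
By Pinsker's inequality, the expected total variation distance is at most $1/4$.

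The set where the density of $\nu_I$ relative to the uniform law is below $1/2$ has uniform measure at most twice that distance. So, with probability at least $1/2$, the set $E$ fills at least a fraction $\alpha/2$ of the subcube fixed by $\omega$ on $I\setminus\{j\}$.

Independently of this, $j\in I$ and $\omega_j=1-v$ with probability $p/2$. When both events occur, $\Psi_j\ge q_j-\log(2/\alpha)$. Since $\Psi_j\ge0$ always,
$$\mathbb E_{I,\omega}\big[\mathbf 1\{j\in I\}\Psi_j\big]\ge\frac p4\big(q_j-\log(2/\alpha)\big).$$
Insert this in (4.4) and apply Markov's inequality. ∎

For decision $i$, let $\rho_i,U_i$ be the values used in its episode and $j_i$ the pair played. Write $b^{(i)}=b_{j_i}(\rho_i,U_i)$.

**Lemma 4.9.** With probability at least $1-4\delta/5$, (4.2) and the event of Lemma 4.6 hold, and
$$\sum_{i\le N}(b^{(i)})_+=O(SAL_0^4).$$

*Proof.* Set $\alpha=\delta/(5SA(SAW+1))$. Let $q_j(\mathbf n)$ be the quantile in Lemma 4.8 for the function $Y_j(\mathbf n;\cdot)/8$.

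Consider families $(\mathbf n^j)_j$ in $\mathcal N$, with one vector per pair, that are totally ordered coordinatewise. There are at most $(SA)!$ orderings of the pairs. Given the ordering, each coordinate is a nondecreasing sequence with at most $W+1$ possible values, which leaves at most $(SA+1)^W$ choices. So there are at most $(SA+1)^{(W+1)SA}$ families.

Apply Lemmas 4.7 and 4.8 to each family, with $y=(W+1)SA\log(SA+1)+\log(5/\delta)$. With probability at least $1-\delta/5$, every such family satisfies
$$\sum_jq_j(\mathbf n^j)=O(SAL_0^3).\tag{4.5}$$

The selection drawn in an episode is independent of the lists and of the reduced vector $\mathbf n$ at its start. If $\mathbf n\in\mathcal N$, the selection therefore violates $Y_j(\mathbf n;\xi_\sigma)\le8q_j(\mathbf n)$ with probability at most $\alpha$. With probability at least $1-\delta/5$, there is no violation for any pair in the first $SAW+1$ episodes.

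Suppose all four events hold. Let $\bar q_j$ be the largest $q_j(\mathbf n)$ over the episodes up to decision $N$. The reduced vectors increase with time, so (4.5) gives $\sum_j\bar q_j=O(SAL_0^3)$.

By Lemma 4.6(iii), a play of $j$ at a level $n$ in its window has $nb^{(i)}\le\kappa+8\bar q_j$. There are at most $2n$ plays at that level.

At low levels, $j$ is played at most $4/\theta_j$ times in total. Each of these plays has $b^{(i)}\le2\theta_j$, by Lemma 4.6(ii).

The pair $j$ therefore contributes at most $8+2W(\kappa+8\bar q_j)$. Summing over $j$ proves the lemma. ∎

#### 4.3.4. Completing the proof

Let $X_i$ be the realized value of $X(\rho_i,U_i)$. Put
$$w_i=1-2U_i(s_i)\in[0,1],\qquad\zeta_i=w_i(X_i-X_i^2/4).$$
The conditional mean of $\zeta_i$ is at most $(b^{(i)})_+$, and $\zeta_i^2\le2X_i^2$.

Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the process
$$\exp\sum_{i\le n}\Big(\frac{\zeta_i}8-\frac{\zeta_i^2}{64}-\frac{(b^{(i)})_+}8\Big)$$
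is a supermartingale. With probability at least $1-\delta/5$, we thus have, for all $n$,
$$\sum_{i\le n}w_iX_i\le\sum_{i\le n}(b^{(i)})_++\frac12\sum_{i\le n}X_i^2+8\log(5/\delta).\tag{4.6}$$

Write $y_i=\rho_i\tau_i-r_i$, $\Delta_i=U_i(s_{i+1})-U_i(s_i)$ and $\phi(u)=u-u^2$. Then
$$y_i+\phi(U_i(s_{i+1}))-\phi(U_i(s_i))=w_iX_i+2U_i(s_i)y_i-\Delta_i^2.$$
Here $2U_i(s_i)y_i\le2\varepsilon\tau_i$ and $X_i^2/2\le\varepsilon(r_i+\tau_i)+\Delta_i^2$. Within each episode, the terms in $\phi$ telescope to at most $\varepsilon$ in absolute value.

Sum the identity, and use (4.3), (4.6), Lemma 4.9 and $\rho_i\ge\rho^\circ-4\varepsilon$. The terms $\Delta_i^2$ cancel, and for all $n\le N$ we get
$$(1+\varepsilon)R(n)\ge(\rho^\circ-7\varepsilon)\,t(n)-O(SAL_0^4).$$
Divide by $1+\varepsilon$ and undo the rescaling. ∎

### 4.4. Proof of Theorem 4.1

We work in normalized units, where the claimed bound is $O(\varepsilon L)$. Since $R^*\le3$, we may assume $\varepsilon L\le c_0$. Then $dSA\le1/\eta$, $\varepsilon\ge\sqrt\eta$, and
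$$\varepsilon/d=SA\eta L^4/\varepsilon\ge\eta.\tag{4.7}$$
In particular, $\mu\ge\eta$, $J\le dL$ and $\mu J\le2000C_1\varepsilon L$. This justifies the choice of $c_0$, and $\mu\le1/e$ gives $J\ge d$.

Put $M=\lceil17000J\rceil$. If a budget is exceeded during a phase, we regard that phase as ended and carry out step 4 formally.

#### 4.4.1. Validity of the updates

**Lemma 4.10.** If $C_1$ is large enough, then $K\ge\max\{2\eta,\ 11\varepsilon/d\}$, and with probability $1-O(\varepsilon)$ the following hold for all phases $k\le M$.

(i) $\ell_k(\lambda_k)\ge\big(\min\{1,\rho(\lambda_k)\}-1-11\varepsilon\big)t_k-K$.

(ii) Every stretch of decisions that begins at the start of phase $k$ has surplus at most $K$ at every $\lambda\in\Lambda\cap P$.

*Proof.* The bound on $K$ follows from (4.7).

By Lemma 2.5(iii), Proposition 4.3 applies in each phase, conditionally on the past. The time limit is respected because priced consumption is at most $2$ until a budget is exceeded. We have $L_0=O(L)$, so by (4.7) the additive error is $O(\varepsilon/d)$. This proves (i), with failure probability $M\eta^2=O(\varepsilon)$.

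For (ii), round $\lambda$ up, coordinatewise, to a multiple of $\eta/d$. The result $\lambda'$ lies in $\Lambda$ and has $|\lambda'|\le3$. The rounding changes any surplus by at most $2\eta$, and there are $e^{O(dL)}$ possible values of $\lambda'$.

For each of them, choose $h$ in (2.1) with values in $[0,3\eta]$, using Lemma 2.5(i). Apply Lemma 4.5 to $x=r$, $y=\langle\lambda',c\rangle$, $u=h(s)$ and $u'=h(s')$, all multiplied by $\varepsilon/(3\eta)$. From the start of a given phase, the surplus at $\lambda'$ ever exceeds $3\eta+12\eta v/\varepsilon$ with probability at most $e^{-v}$.

A union bound with $v=O(dL)$ covers all $\lambda'$ and all $k\le M$, with failure probability at most $\eta$. Since $d\le SA$, (4.7) gives $\eta dL/\varepsilon\le\varepsilon/d$. ∎

Assume from now on that this event holds. By (ii), $\Lambda\cap P\subseteq P_k$ for $k\le M+1$.

Suppose phase $k\le M$ has a deficit and $t_k\le1/d$. Then (i) gives $\min\{1,\rho(\lambda_k)\}\le1-2K/t_k$, and therefore
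$$\hat\lambda_k\in\Lambda\cap P,\qquad\lambda_k\in\Lambda\cap P.\tag{4.8}$$
It follows that $u_k\ge\mathrm{OPT}$ for all $k\le M+1$.

#### 4.4.2. The total weight

We use three facts about log-concave distributions.

- **(F1)** A closed halfspace containing the mean has probability at least $1/e$ [13, Section 5].
- **(F2)** An affine image on the line, with mean $m$ and standard deviation $\varsigma>0$, has density at most $1/\varsigma$. It deviates from $m$ by more than $x\varsigma$ with probability at most $e^{1-x}$ [13, Section 5].
- **(F3)** In $\mathbb R^d$, the density is nowhere larger than $e^d$ times its value at the mean [8].

Define
$$Z_k=\frac1{\mathrm{vol}(P)}\int_{P_k}e^{-G_k(\lambda)/\mu}\,d\lambda,$$
so that $Z_1\le1$. We can write $Z_{k+1}/Z_k=\mathbb E_{p_k}[e^{-\ell_k/\mu}\chi_k]$, where
$$\chi_k(\lambda)=\mathbf 1\{\ell_k(\lambda)\le K\}\exp\Big(-\frac\beta\mu\big(\min\{|\lambda|,u_k\}-\min\{|\lambda|,u_{k+1}\}\big)\Big)\in[0,1].$$

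**Lemma 4.11.** In every phase, $Z_{k+1}/Z_k\le\mathbb E_{p_k}\chi_k+0.1$.

*Proof.* Consider the surplus $\ell$ just before the last decision of the phase. Under $p_k$ it has mean $m=\ell(\lambda_k)>-4K$, and $p_k(\ell>K)<1/4$. By (F1),
$$p_k(m\le\ell\le K)>1/e-1/4>1/9.$$
The density bound in (F2) shows that its standard deviation is at most $45K$.

One decision changes the surplus by at most $2\eta\le K$, uniformly on $P$. So $\ell_k$ has standard deviation at most $46K$, and
$$\ell_k(\lambda_k)\ge-5K.\tag{4.9}$$
Integrating the tail in (F2), with $a=46K/\mu=0.023$, gives
$$\mathbb E_{p_k}e^{(-\ell_k)_+/\mu}\le e^{5K/\mu}\Big(1+\frac{ea}{1-a}\Big)\le1.1.$$
Finally, $e^{-\ell_k/\mu}\chi_k\le\chi_k+e^{(-\ell_k)_+/\mu}-1$. ∎

Let $\bar R_k$ be $1-3\varepsilon$ times the reward collected before phase $k$, and let $\bar C_k$ be the consumption before phase $k$. Put
$$F_k(\lambda)=\bar R_k+\langle\lambda,\beta\mathbf 1-\bar C_k\rangle=G_k(\lambda)+\beta\min\{|\lambda|,u_k\},\qquad\Gamma=3500\mu J.$$

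**Lemma 4.12.** For $k\le M+1$,
$$Z_k\ge e^{-J-3},\qquad F_k(\lambda)\ge\beta\,\mathrm{OPT}-\Gamma\quad\text{for all }\lambda\in\Lambda\cap P.$$
Moreover, no budget is exceeded during the first $M$ phases.

*Proof.* The simplex $\Sigma=\lambda^*+\mu P$ lies in $\Lambda\cap P\subseteq P_k$ and has relative volume $\mu^d=e^{-J}$. On it, $G_k\le2\mu+K\le3\mu$, by Lemma 4.10(ii) and $u_k\ge|\lambda^*|$. This proves the bound on $Z_k$.

For $\lambda\in P_k$, the set $(\lambda+\Sigma)/2\subseteq P_k$ has relative volume at least $e^{-2J}$. By convexity, $G_k\le(G_k(\lambda)+3\mu)/2$ on this set. Lemma 4.11 gives $Z_k\le e^{0.1M}$. Comparing the two bounds yields
$$G_k(\lambda)\ge-\mu(0.2M+4J+3)\ge-\Gamma.$$
For $\lambda\in\Lambda$ we have $\min\{|\lambda|,u_k\}\ge\mathrm{OPT}$, and the bound on $F_k$ follows.

Apply this bound to $\lambda^*+e_i\in\Lambda\cap P$, where $e_i$ is the $i$-th unit vector. Lemma 4.10(ii) gives $F_k(\lambda^*)\le\beta\,\mathrm{OPT}+K$, so
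$$\beta\,\mathrm{OPT}-\Gamma\le F_k(\lambda^*+e_i)\le\beta\,\mathrm{OPT}+K+\beta-\bar C_{k,i}.$$
Hence $\bar C_{k,i}\le\beta+K+\Gamma<1$. This argument also applies after a phase that ended by exceeding a budget, so there is no such phase. ∎

#### 4.4.3. Counting the phases

By Assumption 2.1, every phase ends almost surely. Let $\gamma_k=\beta\,\mathrm{OPT}-\bar R_k$, which is nonincreasing in $k$. We claim that $\gamma_{M+1}<3\Gamma$.

Suppose otherwise, so that $\gamma_k\ge3\Gamma$ for all $k\le M+1$. We show that each phase $k\le M$ satisfies
$$Z_{k+1}\le0.9\,Z_k\qquad\text{or}\qquad t_k\ge\frac{\gamma_k}{4000d}.\tag{4.10}$$

After a cut, $\mathbb E_{p_k}\chi_k\le3/4$, and Lemma 4.11 gives the first alternative. If $t_k>1/d$, the second holds because $\gamma_k\le1$.

It remains to consider a deficit with $t_k\le1/d$. Let $v_k=\langle\lambda_k,\beta\mathbf 1-\bar C_k\rangle$. By (4.8) and Lemma 4.12,
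$$v_k=F_k(\lambda_k)-\bar R_k\ge\gamma_k-\Gamma\ge\gamma_k/2.$$
If $2Kv_k/t_k<(d+1)\mu$, then $t_k\ge v_k/(2000d)$, and the second alternative holds.

Suppose instead that $2Kv_k/t_k\ge(d+1)\mu$. By (4.8), $\hat\lambda_k\in P_k$, so (F3) gives
$$d\mu\ge G_k(\lambda_k)-G_k(\hat\lambda_k)=\frac{2Kv_k}{t_k}-\beta\big(\min\{|\lambda_k|,u_k\}-u_{k+1}\big).$$
Thus $\beta(\min\{|\lambda_k|,u_k\}-u_{k+1})\ge\mu$. This implies $\chi_k\le1/e$ on the halfspace $\{|\lambda|\ge|\lambda_k|\}$. By (F1),
$$\mathbb E_{p_k}\chi_k\le1-e^{-1}(1-e^{-1})<0.8,$$
and the first alternative holds. This proves (4.10).

Under the second alternative, (4.9) and $\gamma_k\ge3\Gamma\ge40000dK$ give
$$\gamma_k-\gamma_{k+1}=t_k+\ell_k(\lambda_k)\ge\frac{\gamma_k}{4000d}-5K\ge\frac{\gamma_k}{8000d}.$$
Since $\gamma_1\le1$ and $\gamma_{M+1}\ge\mu$, this happens in at most $8000J$ phases. At least $9000J$ other phases satisfy the first alternative. Therefore
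$$Z_{M+1}\le1.1^{8000J}\,0.9^{9000J}\le e^{-100J},$$
which contradicts Lemma 4.12. The claim follows.

On the event of Lemma 4.10, the algorithm thus collects at least
$$\beta\,\mathrm{OPT}-3\Gamma\ge\mathrm{OPT}-14500\mu J=\mathrm{OPT}-O(\varepsilon L)$$
before exceeding any budget. The event fails with probability $O(\varepsilon)$, and rewards are nonnegative. So the expected reward is at least $\mathrm{OPT}-O(\varepsilon L)$. By Lemma 2.5(ii), $R^*\le\mathrm{OPT}+2\eta$. Multiplying by $V$ restores the original units. ∎

## 5. Conclusion

For any fixed number of resources, we have determined up to logarithmic factors the minimax regret of communicating MDPs with knapsacks. Compared with bandits, the number of arms becomes $SA$ and the budget is effectively divided by the diameter. The number of decisions needed to spend the budget plays no role.

Several questions are not answered here. Our bounds differ by a factor $\sqrt d$, whereas the dependence on $d$ is logarithmic for bandits. The algorithm also needs the upper bounds $D$ and $V$ as inputs. Finally, we have not analyzed an implementation that replaces the exact integrals by sampling.
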